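\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[textheight=52pc,textwidth=35pc]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\ideal}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{support}

\title{A short proof that the root labels of a staged tree\\
generate a minimal prime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The root-to-leaf paths of a staged tree define a monomial ideal.
G\"orgen, Bigatti, Riccomagno and Smith showed that the labels at the root
generate one of its minimal primes, and based an algorithm for listing
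equivalent trees on this theorem. We prove it in a few lines by a single
walk from the root which avoids a given prime. Stages may repeat along a
path. The same argument extends the theorem to all probability trees,
staged or not.
\end{abstract}

\section{Introduction}

Staged trees describe discrete statistical models in which different
situations share their transition probabilities~\cite{SA}. The probability
of each outcome is a monomial in the edge labels, so these models can be
studied with commutative algebra~\cite{DG,GMN}. The sum of the monomials is
the \emph{interpolating polynomial}, which~\cite{GS} used to investigate
when two trees represent the same model. An algorithm recovering the staged
trees with a given interpolating polynomial was then developed
in~\cite{GBRS}. It rests on the main theorem of that
paper,~\cite[Theorem~2]{GBRS}: the root labels generate a minimal prime of
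the ideal generated by these monomials.

In this paper we give a simpler proof of that theorem in its full
generality. Two special cases already have short explanations. When all
edges have different labels, the theorem is an instance of the duality
between paths and minimal cuts: see~\cite[Proposition~2.4]{MSW}. When no
stage is visited twice by a path, \cite{GBRS} point out that their argument
can be shortened. Repeated stages occur however in models as basic as
successive tosses of a coin~\cite{GMN}. To cover them, \cite{GBRS} argue by
contradiction and construct ever deeper copies of the root floret. Theirs
is the only earlier proof of the general statement known to us.

We replace that construction by one observation: a walk from the root which
avoids a prime containing all path monomials must get stuck before it
reaches a leaf. The stage condition is then needed only at the vertex where
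the walk ends. The proof uses the definitions in Section~\ref{sec:trees}
and the two elementary facts on prime ideals proved in the appendix, and
nothing else.

\section{Staged trees and their monomial ideals}\label{sec:trees}

We begin by fixing terminology, which follows~\cite{GBRS}.

\begin{definition}[Labeled and staged trees]
A \emph{labeled event tree} $\T$ is a finite tree, directed away from a
root $v_0$, whose edges carry labels from a set $\Theta$. Each vertex is
either a \emph{leaf}, with no outgoing edge, or an \emph{inner vertex},
with at least two outgoing edges whose labels are pairwise different.
A vertex $v$ and its outgoing edges form a \emph{floret}, and $\theta_v$
denotes the set of labels of these edges. The tree is \emph{staged} if for
all vertices $v$ and $w$
\begin{equation}\label{eq:staged}
\theta_v\cap\theta_w\neq\emptyset
\quad\Longrightarrow\quad \theta_v=\theta_w .
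\end{equation}
Vertices with equal label sets are said to be in the same \emph{stage}.
\end{definition}

We treat the labels as the indeterminates of the polynomial ring
$\mathbb R[\Theta]$.

\begin{definition}[Atomic monomials and their ideal]
The product of the labels on a root-to-leaf path is an \emph{atomic
monomial}. Summing over all such paths gives the \emph{interpolating
polynomial} $c_\T$. No terms cancel in this sum, so $\supp(c_\T)$ is the
set of atomic monomials. We write $I_\T=\ideal{\supp(c_\T)}$.
\end{definition}

\begin{remark}
All trees below have at least one edge. This is implicit
in~\cite[Theorem~2]{GBRS}: for a single vertex $I_\T$ is the unit ideal,
which lies in no prime.
\end{remark}

\begin{example}\label{ex:running}
A tree can be specified by bracketing its interpolating polynomial, with
one sum for each inner vertex. Thus
\[
c_\T=\theta_1\bigl(\phi_1(\theta_1+\theta_2)
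      +\phi_2(\theta_1+\theta_2)\bigr)+\theta_2
\]
describes a staged tree whose root labels $\theta_1,\theta_2$ reappear in
two florets at depth two. Its ideal is
$I_\T=\ideal{\theta_1^2\phi_1,\ \theta_1^2\phi_2,\ \theta_2}$.
\end{example}

\section{From primes to florets: walking down the tree}

\subsection{Root labels and minimal primes}

In words, the theorem says that the root labels meet every root-to-leaf
path and that none of them can be spared.

\begin{theorem}[{\cite[Theorem~2]{GBRS}}]\label{thm:main}
For every staged tree $\T$, the ideal $\ideal{\theta_{v_0}}$ is a minimal
prime of $I_\T$.
\end{theorem}

\begin{proof}
The ideal $\ideal{\theta_{v_0}}$ is prime, and it contains $I_\T$ because
every root-to-leaf path begins with a root label. Let $P$ be a prime with
$I_\T\subseteq P\subseteq\ideal{\theta_{v_0}}$.

Walk down from the root along edges with labels outside $P$ for as long as
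possible. The walk ends at a vertex $v$ with $\theta_v\subseteq P$. Since
$P$ is prime, the product of the labels passed is outside $P$, hence
outside $I_\T$, so $v$ is not a leaf. Thus
\begin{equation}\label{eq:stuck}
\emptyset\neq\theta_v\subseteq P\cap\Theta\subseteq\theta_{v_0}.
\end{equation}
By~\eqref{eq:staged} we have $\theta_v=\theta_{v_0}$, and therefore
$P=\ideal{\theta_{v_0}}$.
\end{proof}

\begin{example}
In Example~\ref{ex:running}, a walk avoiding $\ideal{\theta_2}$ can pass
the labels $\theta_1,\phi_1,\theta_1$. It reaches a leaf, which shows that
$\ideal{\theta_2}$ does not contain $I_\T$. The minimal primes of $I_\T$
are $\ideal{\theta_1,\theta_2}$ and $\ideal{\theta_2,\phi_1,\phi_2}$. For
the first the walk is stuck at the root. For the second it is stuck after
one step, at the floret labeled $\phi_1,\phi_2$.
\end{example}

\subsection{Discussion of the proof}

We make three comments on the argument.

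First, its opening sentence is the same step as in~\cite{GBRS}, and the
idea of descending the tree is present there too. The difference lies in
what has to be controlled during the descent. In~\cite{GBRS} a root label
$\theta_1$ is supposed to be redundant. The stage condition then yields a
copy of the root floret below the edge labeled $\theta_1$. A copy of
minimum depth is selected and the reasoning is iterated, giving atomic
monomials divisible by $\theta_1^2,\theta_1^3,\dots$ until finiteness of
the tree produces a contradiction. In the proof above no label is singled
out, no copies of the root floret are located, and neither depths nor
exponents are tracked. Any edge with a label outside $P$ will do. So the
general case takes no more work than the square-free one.

Second, the walk is a familiar device. It is a form of the fact that
choosing a move at every inner vertex of a finite game tree determines a
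complete play: compare~\cite{Kuhn}. Our contribution is only its use, with
the complement of a prime, to prove Theorem~\ref{thm:main}.

Third, the derivation of~\eqref{eq:stuck} does not mention stages. We
exploit this in the next section.

\section{An extension to trees which are not staged}

A labeled event tree is a \emph{probability tree} if its labels can be
given values in $(0,1)$ which sum to one on $\theta_v$ for every inner
vertex $v$.

\begin{corollary}\label{cor:general}
Let $\T$ be a labeled event tree in which no inner vertex $v$ satisfies
$\theta_v\subsetneq\theta_{v_0}$. Then $\ideal{\theta_{v_0}}$ is a minimal
prime of $I_\T$. This applies to every probability tree, and to every tree
in which no inner vertex has fewer children than the root.
\end{corollary}

\begin{proof}
In the proof of Theorem~\ref{thm:main}, the hypothesis
and~\eqref{eq:stuck} again give $\theta_v=\theta_{v_0}$. For the last
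sentence, a proper subset of $\theta_{v_0}$ has fewer elements than
$\theta_{v_0}$, and in a probability tree its values sum to less than one.
\end{proof}

\begin{example}
The tree $\theta_1(\theta_2+\theta_3)+\theta_3(\theta_1+\theta_2)$
from~\cite[Example~7]{GBRS} is binary but not staged. By
Corollary~\ref{cor:general}, $\ideal{\theta_1,\theta_3}$ is nevertheless a
minimal prime of its ideal
$\ideal{\theta_1\theta_2,\theta_1\theta_3,\theta_2\theta_3}$.

The hypothesis of the corollary cannot simply be dropped. The tree
$\theta_1+\theta_2+\theta_3(\theta_1+\theta_2)$ has
$I_\T=\ideal{\theta_1,\theta_2}$, which is a prime strictly smaller than
$\ideal{\theta_{v_0}}=\ideal{\theta_1,\theta_2,\theta_3}$.
\end{example}

\appendix
\section*{Appendix}
\subsection*{Prime ideals generated by labels}

An ideal $P$ of $\mathbb R[\Theta]$ is \textbf{prime} if $1\notin P$ and
$f,g\notin P$ implies $fg\notin P$. It is a \textbf{minimal prime} of an
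ideal $I$ if it contains $I$ and no strictly smaller prime does. We have
used two facts.
\begin{enumerate}
\item A finite product of elements outside a prime, including the empty
product, is outside that prime. This restates the definition.
\item For $A\subseteq\Theta$, the ideal $\ideal{A}$ is prime and
$\ideal{A}\cap\Theta=A$. Indeed, $\ideal{A}$ is the kernel of the map to
the integral domain $\mathbb R[\Theta\setminus A]$ which sends the labels
in $A$ to zero and fixes the others.
\end{enumerate}
In~\cite{GBRS} minimality is phrased in terms of ideals generated by sets
of labels. These are prime by the second fact, so Theorem~\ref{thm:main}
includes that formulation.

\end{document}
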